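# Network Coding Does Not Close the Directed Flow-Cut Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that there are directed acyclic networks with $n$ vertices and unit capacities whose minimum multicut is $\Omega(n^{1/18})$ times the total rate achievable by network coding. The codes may be nonlinear, with unbounded block length and vanishing error. The same gap holds between the sparsest cut and the best common rate. Chuzhoy and Khanna [10] proved polynomial gaps of this kind against flows; to our knowledge, none was known against codes.

## 1 Introduction

Let $G=(V,A)$ be a directed network on $n$ vertices, with arc capacities $u_e$ and $k$ source-sink pairs $(s_i,t_i)$. All paths in this paper are directed. A set of arcs *separates* pair $i$ if it meets every $s_i$-$t_i$ path, and it is a *multicut* if it separates all the pairs. We compare three quantities:

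- $C$, the least capacity of a multicut;
- $F$, the value of a maximum multiflow;
- $R$, the largest total rate at which the sources can send independent messages to their sinks when vertices may compute arbitrary functions of what they receive [3].

A formal definition of $R$ is in Section 2. Both $C$ and $R$ are at least $F$.

Much of the work on directed multicut asks how much of the max-flow min-cut theorem survives with many pairs. Improving on Cheriyan, Karloff and Rabani [9], Gupta [13] showed that $C=O(\sqrt n\,F)$, and that $C=O(F^2)$ when all capacities are at least 1. The factor $\sqrt n$ was lowered to $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [2], and to $n^{1/3+o(1)}$ by Bodwin and Samborska [6]. A large loss is unavoidable. Saks, Samorodnitsky and Zosin [17] gave networks with $C/F$ close to $k$, and Chuzhoy and Khanna [10] gave networks with $C/F=\tilde\Omega(n^{1/7})$.

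These examples leave open the possibility that the loss comes from insisting on routing. In directed networks $R$ can exceed $F$, and even $C$, by a polynomial factor [1, 14]. Blasiak [4], who proposed codes as certificates for multicut lower bounds, showed that coding closes the gap of Saks et al. completely: their networks have $R=C$. In undirected networks, too, there are now examples where a code attains the cut bound and flows miss it by the largest possible factor, $\Theta(\log k)$ [7]. One might therefore hope that every directed network has either a small multicut or a good code, so that Gupta's quadratic bound becomes nearly linear when $F$ is replaced by $R$. We show that this is false.

**THEOREM 1.1.** *Fix $\varepsilon\in(0,1)$. For every integer $L\ge2$ there is a simple acyclic network with unit capacities, $n=O(L^{18})$ vertices and $k=O(L^{17})$ pairs, in which*
$$R=F=\Theta(L^{17})\qquad\text{and}\qquad C\ge(1-\varepsilon)\,L\,R .$$
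*The hidden constants depend only on $\varepsilon$. In particular, $C/R=\Omega(n^{1/18})$, $C/R=\Omega(k^{1/17})$ and $C=\Omega(R^{18/17})$.*

There is also a concurrent version. The *sparsity* $\Psi$ is the least ratio of the capacity of an arc set to the number of pairs it separates, taken over sets that separate at least one pair. The *common rate* $\rho$ is the largest rate that coding can give to all pairs at once.

**THEOREM 1.2.** *In the network of Theorem 1.1, one can keep at least $(1-\varepsilon)k$ of the pairs so that, for the pairs kept, $\Psi\ge(1-\varepsilon)L\rho>0$.*

The closest earlier result we know of is due to Cao [8], who obtains $\Psi/\rho=\Omega(\sqrt{\log k})$ for zero-error codes in undirected networks. Larger gaps were known for stricter kinds of cut bounds [5, 14]. Those bounds can be far above $\Psi$, so the gaps do not carry over to $\Psi$ or $C$. Our exponent is smaller than the $1/7$ of [10], and we do not improve the gap for flows.

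The proof has two parts. Section 2 gives a condition under which the volume of a fractional multicut bounds the rate of every code. Sections 3 and 4 construct a network of polynomial size that meets this condition and has no small multicut.

## 2 Relating Codes and Fractional Cuts

Let $G$ be acyclic, with $2k$ distinct terminals. In a *code* of block length $B$, each source $s_i$ holds a message $M_i$. The messages are independent, and each is uniform on a finite set. Each arc $e$ carries a string $Y_e$ of $\lfloor Bu_e\rfloor$ bits. This string is an arbitrary function of the strings entering the tail of $e$, and of the message held there, if any. The sink $t_i$ computes an estimate $\hat M_i$ from the strings entering it.

A vector $(r_1,\dots,r_k)\ge0$ is *achievable* if there are codes with $B\to\infty$ such that $H(M_i)\ge(r_i-o(1))B$ and $\Pr[\hat M_i\ne M_i]\to0$ for all $i$. Then $R$ is the supremum of $\sum_i r_i$ over achievable vectors, and $\rho$ is the supremum of those $r$ for which $(r,\dots,r)$ is achievable. Forwarding bits along the paths of a multiflow shows that $R\ge F$. We use only standard properties of the entropy $H$ and the mutual information $I$; see [11].

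Two facts follow by induction along a topological order.

- **(D1)** $Y_e$ is a function of those $M_j$ for which some path from $s_j$ contains $e$.
- **(D2)** For any $S\subseteq A$, the estimate $\hat M_i$ is a function of $Y_S=(Y_e)_{e\in S}$ and of those $M_j$ for which $G-S$ has an $s_j$-$t_i$ path.

Suppose that each pair $i$ is given $L$ pairwise disjoint arc sets $S_i^1,\dots,S_i^L$, called its *levels*. Let $E_i$ be their union, and let $E=\bigcup_iE_i$. We call the levels *insulated* if the following hold.

- **(I1)** Every $s_i$-$t_i$ path meets every level of pair $i$.
- **(I2)** $|E_i\cap E_j|\le1$ whenever $i\ne j$.
- **(I3)** If $i<j$ and $e\in S_i^\lambda\cap E_j$, then every $s_j$-$t_i$ path contains $e$, and no path from $s_j$ contains an arc of $S_i^\lambda$ other than $e$.

By (I1), giving length $1/L$ to each arc of $E$ yields a fractional multicut, so $F\le u(E)/L$. This alone does not bound $R$. In the butterfly network, for instance, two pairs share one arc by adding their messages, and each sink cancels the unwanted message using a side path. Conditions (I2) and (I3) rule out such savings.

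**THEOREM 2.1.** *If an acyclic network has insulated levels, $L$ for each pair, then $R\le u(E)/L$.*

As in [13], we charge the arcs once for each pair and then bound the total charge on any one arc. Here the charges are conditional entropies. Ordering the pairs so that such terms telescope is a familiar device [8, 14, 16]. The additional point is that the arcs of one level become conditionally independent, which lets each arc use its own conditioning.

*Proof.* Fix a code. For an arc $e$ and a set $J$ of pairs, let
$$h_e(J)=H\big(Y_e\mid (M_j)_{j\notin J}\big).$$
For $e\in E_i$, let $J_i(e)=\{j>i: e\in E_j\}$, and define the charge of pair $i$ on $e$ to be
$$\mathsf A_i(e)=h_e\big(J_i(e)\cup\{i\}\big)-h_e\big(J_i(e)\big).$$
For a fixed arc $e$ these charges telescope. Since $h_e(\emptyset)=0$,
$$\sum_{i:\,e\in E_i}\mathsf A_i(e)=h_e(\{i:e\in E_i\})\le H(Y_e)\le Bu_e. \tag{1}$$

We claim that every level $S$ of pair $i$ satisfies
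$$I(M_i;\hat M_i)\le\sum_{e\in S}\mathsf A_i(e). \tag{2}$$
By (I2), the sets $J_i(e)$ for $e\in S$ are pairwise disjoint. Let $J$ be their union, and let $Z$ be the tuple of all messages $M_j$ with $j\notin J\cup\{i\}$. By (I1) and (I3), in $G-S$ the sink $t_i$ cannot be reached from $s_i$, or from any $s_j$ with $j\in J$. By (D2), $\hat M_i$ is therefore a function of $(Y_S,Z)$. As $Z$ is independent of $M_i$,
$$I(M_i;\hat M_i)\le I(M_i;Y_S\mid Z)=H(Y_S\mid Z)-H(Y_S\mid Z,M_i). \tag{3}$$

Now take $e\in S$. If $j\in J\setminus J_i(e)$, then $E_j$ contains a different arc of $S$, so by (I3) no path from $s_j$ contains $e$. By (D1), $Y_e$ is a function of $Z$, $M_i$ and $(M_j)_{j\in J_i(e)}$. This has two consequences.

First, the messages indexed by $J\setminus J_i(e)$ are jointly independent of $(Y_e,Z,M_i)$. Conditioning on them changes nothing, and so
$$H(Y_e\mid Z)=h_e\big(J_i(e)\cup\{i\}\big),\qquad H(Y_e\mid Z,M_i)=h_e\big(J_i(e)\big).$$
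Second, once $Z$ and $M_i$ are fixed, the strings $Y_e$ for $e\in S$ depend on disjoint sets of independent messages. Hence
$$H(Y_S\mid Z,M_i)=\sum_{e\in S}H(Y_e\mid Z,M_i).$$
Substituting these identities and the inequality $H(Y_S\mid Z)\le\sum_{e\in S}H(Y_e\mid Z)$ into (3) proves (2).

Sum (2) over all pairs and over the $L$ disjoint levels of each. By (1),
$$L\sum_i I(M_i;\hat M_i)\le B\,u(E).$$
If $\Pr[\hat M_i\neq M_i]\le\delta$, then Fano's inequality gives $I(M_i;\hat M_i)\ge(1-\delta)H(M_i)-1$. Dividing by $B$ and passing to the limit, we get $L\sum_ir_i\le u(E)$ for every achievable vector. ∎

## 3 A network with insulated levels

We follow the plan of Chuzhoy and Khanna [10]. Many pairs impose unrelated random layerings on a shared set of vertices, and labels keep each pair on its own arcs. The use of convexity to force paths also appears in the work of Hesse [15].

For (I3) we need more: we must also control the paths from the source of one pair to the sink of another. We use the classical fact that any two points on the moment curve in four dimensions span an edge of its convex hull [12]. We then tilt the curve as time passes, which fixes the order in which the two directions are used.

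**Sites and lines:** Let $\eta=\varepsilon/2$, $q=\lceil5/\eta^2\rceil$ and $T=qL$. Choose a prime $p$ with $T<p\le2T$. Let
$$\Lambda=\mathbb Z_{p^2}\times\mathbb Z_{p^3}\times\mathbb Z_{p^4}\times\mathbb Z_{p^6},$$
and for integers $0\le\theta\le T$ and $0\le a<p$ define
$$g(\theta,a)=(a,\;a^2,\;a^3,\;Ta^4+\theta a)\in\mathbb Z^4 .$$

A *site* is an element of $\{1,\dots,T\}\times\mathbb Z_p\times\mathbb Z_p\times\Lambda$. Its first coordinate is its *time*. A *line* $\ell$ is specified by a *slope* $a\in\{0,\dots,p-1\}$ and by offsets $z\in\mathbb Z_p$ and $y\in\Lambda$. Its *label* at time $\tau\in\{0,\dots,T+1\}$ is
$$y_\ell(\tau)=y+\sum_{\theta=0}^{\tau-1}g(\theta,a)\in\Lambda,$$
and it consists of the $Tp$ sites
$$\big(\tau,\;w,\;z+aw,\;y_\ell(\tau)\big),\qquad 1\le\tau\le T,\quad w\in\mathbb Z_p .$$
The lines of any one slope partition the sites, so each site lies on exactly $p$ lines. There are $k=p^{17}$ lines and $N=Tk$ sites.

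A *route* from a line $\ell'$ to a line $\ell$ is a sequence
$$\ell'=\ell_0,\;v_1,\;\ell_1,\;\dots,\;v_m,\;\ell_m=\ell\qquad(m\ge1)$$
in which each site $v_d$ lies on both $\ell_{d-1}$ and $\ell_d$, and the times of $v_1,\dots,v_m$ strictly increase. Consecutive lines may be equal. They must be equal if they have the same slope.

**LEMMA 3.1.**

*(a) Two distinct lines share at most one site.*

*(b) In a route from $\ell$ to itself, every line equals $\ell$.*

*(c) If $\ell'$ has a larger slope than $\ell$, and both contain the site $v$, then every route from $\ell'$ to $\ell$ includes $v$.*

*Proof.* For (a), we may assume that the slopes $a,a'$ differ. Suppose that the lines share sites beginning with $(\tau,w)$ and $(\tau',w')$. The first coordinate of the labels gives $(a-a')(\tau-\tau')\equiv0\pmod{p^2}$. Both factors are less than $p$ in absolute value, so $\tau=\tau'$. The third coordinate of the sites gives $(a-a')(w-w')=0$ in $\mathbb Z_p$, so $w=w'$. The two sites are thus the same.

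For the other parts, consider a route whose sites have times $\tau_1<\dots<\tau_m$, and put $\tau_0=0$ and $\tau_{m+1}=T+1$. Define its *schedule* $\sigma$ by letting $\sigma(\theta)$ be the slope of $\ell_d$ for $\tau_d\le\theta<\tau_{d+1}$. All these intervals are nonempty. Define the *displacement* of the route as
$$D(\sigma)=\sum_{\theta=0}^{T}g(\theta,\sigma(\theta))\in\mathbb Z^4 .$$
The lines $\ell_{d-1}$ and $\ell_d$ have the same label at time $\tau_d$. Hence the image of $D(\sigma)$ in $\Lambda$ is $y_\ell(T+1)-y_{\ell'}(0)$.

The four coordinates of $g$ are nonnegative and less than $p,p^2,p^3,p^5$ respectively, and the sum has $T+1\le p$ terms. So $D(\sigma)$ is determined by its image in $\Lambda$. It follows that *all routes from $\ell'$ to $\ell$ have the same displacement in $\mathbb Z^4$.*

For (b), let $\ell$ have slope $a$. The sum $\sum_\theta(\sigma(\theta)-a)^2$ is determined by the first two coordinates of $D(\sigma)$. It is zero for a route of the form $\ell,v,\ell$, and hence for every route from $\ell$ to itself. All lines of such a route therefore have slope $a$, and so they all equal $\ell$.

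For (c), let the slopes of $\ell'$ and $\ell$ be $a'>a$, and let $v$ have time $\tau$. The route $\ell',v,\ell$ has the schedule $\sigma^*$ that equals $a'$ for $\theta<\tau$ and $a$ for $\theta\ge\tau$. Define
$$\phi_\theta(c)=T(c-a)^2(c-a')^2+\big(\theta-\tau+\tfrac12\big)c .$$
We claim that $\sigma^*(\theta)$ is the unique integer minimizing $\phi_\theta$. Note that $|\theta-\tau+\frac12|<T$. For an integer $c\notin\{a,a'\}$ we have $(c-a)^2(c-a')^2\ge|c-a|$, and therefore $\phi_\theta(c)>\phi_\theta(a)$. Moreover,
$$\phi_\theta(a')-\phi_\theta(a)=\big(\theta-\tau+\tfrac12\big)(a'-a),$$
which is negative for $\theta<\tau$ and positive for $\theta\ge\tau$. This proves the claim.

Now $\phi_\theta(c)$ equals $Tc^4+\theta c$ plus a polynomial in $c$ of degree at most three whose coefficients do not depend on $\theta$. Thus $\sum_\theta\phi_\theta(\sigma(\theta))$ is determined by $D(\sigma)$. Every route from $\ell'$ to $\ell$ gives this sum the same value as $\sigma^*$ does, so by the claim its schedule is $\sigma^*$. Its lines are then $\ell',\dots,\ell',\ell,\dots,\ell$. The site at which it changes lines lies on both, and by (a) that site is $v$. ∎

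**The network:** Each line $\ell$ assigns a number $\lambda_\ell(v)\in\{1,\dots,L\}$ to each of its sites $v$. On lines of slope 0, this number is congruent modulo $L$ to the time of $v$. On all other lines the numbers are uniformly random, independently for each line and each site.

For each site $v$, create two vertices $v^-,v^+$ and a *site arc* $e(v)=(v^-,v^+)$. For each line $\ell$, create a source-sink pair $(s_\ell,t_\ell)$ and the following arcs:

- $(s_\ell,v^-)$ for each $v\in\ell$ with $\lambda_\ell(v)=1$;
- $(v^+,t_\ell)$ for each $v\in\ell$ with $\lambda_\ell(v)=L$;
- a *link* $(v_1^+,v_2^-)$ *of* $\ell$, for each $v_1,v_2\in\ell$ such that $v_2$ has a strictly later time than $v_1$ and $\lambda_\ell(v_2)=\lambda_\ell(v_1)+1$.

All capacities are 1. The network is acyclic because time increases along links, and it is simple by Lemma 3.1(a). It has $n=2N+2k\le2p^{18}$ vertices.

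**THEOREM 3.2.** *For every outcome of the random choices, $R=F=N/L$.*

*Proof.* Take a line of slope 0, a value $w\in\mathbb Z_p$, and a block of times $\{dL+1,\dots,dL+L\}$ with $0\le d<q$. The corresponding $L$ sites are numbered $1,\dots,L$ in order of time, so they give a path from the source of the line to its sink. These paths use each site exactly once, and hence they are arc-disjoint. Thus $R\ge F\ge N/L$.

For the reverse inequality, order the pairs by nondecreasing slope, and give line $\ell$ the levels
$$S_\ell^\lambda=\{e(v):v\in\ell,\ \lambda_\ell(v)=\lambda\},\qquad 1\le\lambda\le L .$$
Then $u(E)=N$. By Theorem 2.1, it suffices to show that these levels are insulated.

Suppose that a path uses the site arcs $e(v_1),\dots,e(v_m)$ in this order. Consecutive site arcs are joined by a link of some line. For any lines $\ell'\ni v_1$ and $\ell\ni v_m$, the path therefore gives a route from $\ell'$ to $\ell$. In particular, Lemma 3.1(b) implies the following.

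$(*)$ *If $v_1$ and $v_m$ both lie on $\ell$, then all links between them on the path are links of $\ell$. Hence $\lambda_\ell$ increases by exactly one from each site to the next.*

Condition (I1) follows from $(*)$, since an $s_\ell$-$t_\ell$ path starts at a site numbered 1 and ends at a site numbered $L$. Condition (I2) is Lemma 3.1(a).

For (I3), let $\ell'$ come after $\ell$ in the order, and let them share the site $v$. Distinct lines of equal slope are disjoint, so $\ell'$ has the larger slope. Every $s_{\ell'}$-$t_\ell$ path gives a route from $\ell'$ to $\ell$, and so it contains $e(v)$ by Lemma 3.1(c).

Finally, suppose that a path from $s_{\ell'}$ contains $e(v')$, where $v'\in\ell$ and $v'\ne v$. Its portion up to $e(v')$ again gives a route from $\ell'$ to $\ell$, so the path uses $e(v)$ before $e(v')$. Applying $(*)$ to the portion from $e(v)$ to $e(v')$ gives $\lambda_\ell(v')>\lambda_\ell(v)$. Thus $e(v')$ is not in the same level of $\ell$ as $e(v)$. ∎

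## 4 A lower bound on cuts

For a set $X$ of arcs, let $\operatorname{sep}(X)$ be the number of pairs it separates. The next lemma says that deleting a given fraction of the $N=Tk$ site arcs separates at most about the same fraction of the pairs.

**LEMMA 4.1.** *With probability at least $1-\exp(-N/4)$, every set $X$ of arcs satisfies*
$$\operatorname{sep}(X)\le|X|/T+\eta^2k. \tag{4}$$

*Proof.* Every arc has an endpoint $v^-$ or $v^+$ for some site $v$, and every source-sink path through that arc also uses $e(v)$. Replacing the arc by $e(v)$ neither increases $|X|$ nor decreases $\operatorname{sep}(X)$. We may thus assume that $X$ consists of site arcs, and we regard it as a set of sites.

Fix $X$ and a line $\ell$ of nonzero slope. Scan the times $1,\dots,T$ with a counter $c$, initially 0. Call a time a *success* if some site of $\ell\setminus X$ at that time is numbered $c+1$ by $\ell$, and in that case increase $c$ by one. If the counter reaches $L$, there is an $s_\ell$-$t_\ell$ path avoiding $X$. Otherwise we say that the scan *fails*.

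Fix a set $Q$ of fewer than $L$ times. For $Q$ to be the set of successes, every site of $\ell\setminus X$ at a time $\tau\notin Q$ must avoid the number $1+|\{\tau'\in Q:\tau'<\tau\}|$. This number lies in $\{1,\dots,L\}$ and is determined by $Q$ and $\tau$. There are at least $|\ell\setminus X|-Lp$ such sites, and each avoids its number independently with probability $1-1/L$. Summing over $Q$,
$$\Pr[\text{the scan of }\ell\text{ fails}]\le2^T\exp\big(p-|\ell\setminus X|/L\big).$$

Now let $\mathcal D$ be a set of lines of nonzero slope with $\sum_{\ell\in\mathcal D}|\ell\setminus X|\ge4LN$. The scans of different lines are independent. Since $kT=N$ and $kp\le2N$, the probability that all scans in $\mathcal D$ fail is at most
$$2^{kT}\exp(kp-4N)\le2^N\exp(-2N).$$
There are at most $2^{N+k}\le2^{3N/2}$ choices of $(X,\mathcal D)$. The probability that this happens for any of them is therefore at most $2^{5N/2}\exp(-2N)\le\exp(-N/4)$.

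Suppose that it happens for none. Take any $X$, and let $\mathcal D_X$ be the set of all lines whose pairs $X$ separates. The lines of nonzero slope in $\mathcal D_X$ all have failing scans, and the lines of slope 0 contain $N$ sites in total. Hence
$$\sum_{\ell\in\mathcal D_X}|\ell\setminus X|\le4LN+N\le5LN .$$
Each line has $Tp$ sites and each site is on $p$ lines, so the left side is at least $Tp\operatorname{sep}(X)-p|X|$. Dividing by $Tp$ gives
$$\operatorname{sep}(X)\le|X|/T+5Lk/p .$$
Since $5L/p<5/q\le\eta^2$, this proves (4). ∎

Fix an outcome of the random choices for which (4) holds for all $X$.

**Proof of Theorem 1.1:** A multicut $X$ has $\operatorname{sep}(X)=k$, so (4) gives $|X|\ge(1-\eta^2)N$. By Theorem 3.2, $R=F=N/L=qp^{17}$. Thus $C\ge(1-\varepsilon)LR$. The bounds on $n$, $k$ and $R$ follow because $qL<p\le2qL$ and $q$ depends only on $\varepsilon$. ∎

**Proof of Theorem 1.2:** We use the usual device of discarding the pairs that can be separated cheaply. Let $X_0$ be an arc set maximizing
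$$\operatorname{sep}(X)-\frac{|X|}{(1-\eta)T},$$
and keep the pairs that $X_0$ does not separate. Comparing $X_0$ with the empty set shows that $|X_0|/T\le(1-\eta)\operatorname{sep}(X_0)$. Together with (4), this gives $\operatorname{sep}(X_0)\le\eta k$. At least $(1-\eta)k$ pairs are therefore kept. Each of them has a source-sink path, so $\rho>0$.

If a set $X$ separates $d$ of the kept pairs, then $\operatorname{sep}(X_0\cup X)\ge\operatorname{sep}(X_0)+d$. The choice of $X_0$ forces $d\le|X|/((1-\eta)T)$. Hence $\Psi\ge(1-\eta)T$.

A code for the kept pairs is a code for all the pairs in which the discarded ones have constant messages. Theorem 3.2 then gives $(1-\eta)k\rho\le N/L$, that is, $T\ge(1-\eta)L\rho$. Combining the two bounds, $\Psi\ge(1-\eta)^2L\rho\ge(1-\varepsilon)L\rho$. ∎

**Remarks.** For fixed $\varepsilon$, the ratio in Theorem 1.1 is optimal up to a constant factor in terms of two other parameters. Let $x$ be an optimal fractional multicut, whose volume is $F$.

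- If all $s_i$-$t_i$ paths have at most $d$ arcs, then cutting the arcs with $x_e\ge1/d$ gives $C\le dF\le dR$. Our networks have $d=2L+1$.
- If each arc lies on $s_i$-$t_i$ paths for at most $\Delta$ values of $i$, then taking the cheapest level cut in each subnetwork $G[s_i,t_i]$ of [13] gives $C\le\Delta F\le\Delta R$. By $(*)$, our networks have $\Delta\le p=O(L)$.

We do not determine the worst ratio $C/R$ in terms of $n$, or whether it can be linear in $k$. For acyclic networks with capacities at least 1, the infimum of the exponents $\alpha$ for which $C=O(R^\alpha)$ is at most 2 by [13], and at least $18/17$ by Theorem 1.1.
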